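\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Static Fault-Tolerant Control of Constrained Linear Systems with Almost Maximal Domains of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that one smooth, static, time-invariant state feedback can give a saturated linear plant nearly the largest possible domain of attraction under each of a continuum of unknown actuator faults. The plant is stabilizable and of order at least three. The faults are constant losses of effectiveness that range over a compact set and preserve the rank of the input matrix. For every such fault, and within any prescribed ball, the domain of attraction contains the null controllable region of that faulty plant up to a set of arbitrarily small volume. No estimator, adaptive parameter or clock is used. The main tool, which allows a nonlinear drift, is an emulation theorem: away from the states where the drift lies in the range of the input matrix, a static feedback can approximate the finite-time trajectories of any smooth feedback that is told the fault. An example shows that the exceptional set cannot always be confined to a thin layer along the boundary of the region. The results establish existence, and the constructed feedback has high gain.
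\end{abstract}

\section*{Nomenclature}
\begin{tabular}{ll}
$U$ & The input set $[-1,1]^m$.\\
$\mathbb L$ & The diagonal $m\times m$ matrices with entries $\lambda_i\in[0,1]$.\\
$L$ & The compact subset of $\mathbb L$ containing the faults to be tolerated.\\
$\mathcal C(\Lambda)$ & The null controllable region under the fault $\Lambda$.\\
$\mathcal D$ & The pairs $(x,\Lambda)$ with $\Lambda\in L$ and $x\in\mathcal C(\Lambda)$.\\
$\mathcal S_\Lambda$ & The slice $\{x:(x,\Lambda)\in\mathcal S\}$ of a set $\mathcal S\subset\R^n\times L$.\\
$|\mathcal S|$ & The worst slice volume, $\sup_{\Lambda\in L}\vol\mathcal S_\Lambda$.\\
$\mathcal T,\mathcal T'$ & Small ellipsoids on which a linear feedback works for all of $L$.
\end{tabular}

\section{Introduction}

Redundant actuators allow a system to survive faults, provided that the control effort is moved to the actuators that still work. Control allocation performs this task \cite{JF}. When the actuators saturate, each fault $\Lambda$ leaves a set $\mathcal C(\Lambda)$ of states that can still be brought to rest \cite{HL}. No controller can recover a state outside this set. The set changes shape with $\Lambda$, and so do the inputs needed near its boundary.

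Fault-tolerant designs can be grouped by what they learn about the fault. Active designs estimate it and then reallocate \cite{AE,CG}. Direct adaptive designs tune the allocator without identifying the fault. Tohidi, Yildiz and Kolmanovsky \cite{TYK} give such a design for saturating actuators, with no persistent excitation, and extensions treat rate limits and sampling \cite{TY1,TY2}. The closed loop guarantee in \cite{TYK} covers tracking and disturbances. It requires stable internal dynamics, sufficiently small initial states, and effectiveness above a threshold determined by the plant. Passive designs use one fixed controller. They are regarded as the most conservative \cite{JY}, and recent work enlarges their domains of attraction by optimization or inductive synthesis \cite{KH,MGPF}.

Several existence results are known for fixed controllers. Without input limits, a dynamic compensator can tolerate the loss of one sensor or one actuator under suitable detectability and stabilizability conditions \cite{SB}. Ho-Mock-Qai and Dayawansa \cite{HD} obtain simultaneous Lyapunov stability of a countable family by continuous time-invariant feedback, and use time-varying feedback to obtain asymptotic stability. Time-periodic dither can overcome unknown input coefficients \cite{SK}. In discrete time, some compact families of stabilizable plants admit no common static stabilizer \cite{SHW}. With input limits, low-and-high gain feedback gives robust semiglobal stability when no mode is exponentially unstable \cite{SLT}. In that case $\mathcal C(\Lambda)$ is the whole space for every fault.

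This paper asks how much of $\mathcal C(\Lambda)$ must be given up if the controller has no fault information, no memory and no clock. Measured by volume, the loss can be made arbitrarily small. Theorem~2 proves this on any prescribed ball, for every stabilizable plant of order at least three and every compact set of constant rank-preserving faults. The comparison is with the region of the fault that actually occurs, and the bound holds for every fault. The rank condition is the matching assumption of \cite{TYK}. No effectiveness threshold and no condition on poles or zeros is imposed beyond stabilizability. We know of no earlier result of this kind for exponentially unstable plants.

The proof rests on Theorem~1, which removes the fault from a feedback law while nearly preserving its trajectories. The fault is replaced by a fixed, finely patterned function of the state. The comparison argument behind it is the one used for Poincar\'e's rotation number \cite{KaH}. Giving different plants their own barriers is an idea found in \cite{HD}; here the barriers must also cross. The use of successively finer scales follows convex integration \cite{Gr}, and the ordered gluing in Lemma~5 follows the patchy feedbacks of \cite{AB}.

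Section 2 gives the setting and preliminary facts. Section 3 proves the emulation theorem. Section 4 fixes the feedback at the states where that theorem does not apply. Section 5 completes the controller and proves the main result. Section 6 gives a limiting example, and Section 7 is a summary.

\section{Background}

The Euclidean norm is $\|\cdot\|$, the standard basis vectors are $e_i$, and smooth means $C^\infty$. Consider
\begin{equation}\label{plant}
\dot x=Ax+B\Lambda u,\qquad x\in\R^n,\quad u\in U,\quad \Lambda\in L,
\end{equation}
where $x$ is measured and $\Lambda$ is constant and unknown. The columns $b_i$ of $B$ are nonzero, and $r=\rank B$. The plant is over-actuated when $m>r$.

\head{Assumption 1.} The pair $(A,B)$ is stabilizable.

\head{Assumption 2.} The set $L\subset\mathbb L$ is compact, and $\rank(B\Lambda)=r$ for all $\Lambda\in L$.
\medskip

Redundant actuators may therefore fail completely. By compactness there are $\gamma_0,\sigma_0>0$ such that, on $L$,
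\begin{equation}\label{support}
B\Lambda B^T\succeq\gamma_0BB^T,\qquad
h_\Lambda(q):=\sum_i\lambda_i|b_i^Tq|\ge\sigma_0\|q\|\quad(q\in\ran B).
\end{equation}
Let $P\succ0$ solve $A^TP+PA-PBB^TP=-I$, and put $K=-B^TP/\gamma_0$ and $W=x^TPx$. The input $u=Kx$ gives
\begin{equation}\label{local}
\dot W\le-\|x\|^2\qquad\text{for all }\Lambda\in L.
\end{equation}
Fix $c_0>0$ with $\|Kx\|_\infty\le1/2$ on $\{W\le3c_0\}$. Set $\mathcal T=\{W<c_0\}$ and $\mathcal T'=\{W<2c_0\}$.

The null controllable region $\mathcal C(\Lambda)$ consists of the states that some measurable $U$-valued input drives to zero asymptotically. Equivalently, these are the states that can be steered into $\mathcal T$. Hence $\mathcal C(\Lambda)$ is convex and $\mathcal D$ is open. Open subsets of $\R^n\times L$ are always meant in the relative topology. Because $\mathcal T$ is open, a steering input may be replaced by any sufficiently close $L^1$ approximation.

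\head{Lemma 1.} Let $\mathcal K$ be compact and $\mathcal O$ open in $\R^n\times L$, with $|\mathcal K\setminus\mathcal O|<\epsilon$. Then some compact $\mathcal K'\subset\mathcal K\cap\mathcal O$ satisfies $|\mathcal K\setminus\mathcal K'|<\epsilon$.

\head{Proof.} Let $\mathcal F^j$ be the set of points of $\mathcal K$ within distance $1/j$ of the complement of $\mathcal O$. It is compact, so $\vol\mathcal F^j_\Lambda$ is upper semicontinuous in $\Lambda$. These volumes decrease to $\vol(\mathcal K\setminus\mathcal O)_\Lambda$. Choose $\epsilon'$ strictly between $|\mathcal K\setminus\mathcal O|$ and $\epsilon$. The increasing open sets $\{\Lambda:\vol\mathcal F^j_\Lambda<\epsilon'\}$ cover $L$, so one of them equals $L$. For this $j$, take the closure of $\mathcal K\setminus\mathcal F^j$. \qed

\head{Lemma 2.} For all $R,\epsilon>0$ there is a compact $\mathcal K\subset\mathcal D$ with $|(\mathcal D\cap\{\|x\|\le R\})\setminus\mathcal K|<\epsilon$.

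\head{Proof.} The support function of $B\Lambda U$ is $h_\Lambda$. By (\ref{support}), $B\Lambda'U\subset(1+C\|\Lambda'-\Lambda\|)B\Lambda U$ for a constant $C$ and all $\Lambda,\Lambda'\in L$. The regions $\mathcal C$ inherit this inclusion. Thus the slices of $\overline{\mathcal D}$ are the sets $\overline{\mathcal C(\Lambda)}$. The boundary of a convex set has zero volume, so Lemma~1 applies to $\overline{\mathcal D}\cap\{\|x\|\le R\}$ and $\mathcal D$. \qed

We use three standard facts \cite{Hi}. The critical values of a smooth map have zero volume (Sard). If a smooth family of curves is a submersion in its parameter, almost every curve is transversal to a given submanifold; in codimension at least two this means that it misses the submanifold. For $n\ge3$, a smooth arc in $\R^n$ can be made embedded by a $C^1$-small change that leaves a short embedded initial piece fixed.

\section{Static Emulation of Fault-Dependent Control}

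In this section the plant is
\begin{equation}\label{nonlin}
\dot x=f(x)+B\Lambda u,\qquad u\in U,\quad\Lambda\in\mathbb L,
\end{equation}
with $f$ smooth and globally Lipschitz. Assumptions 1 and 2 are not needed.

We begin with a scalar problem. A variable $y$ should move with mean slope $g(\lambda)$, where $\lambda$ is unknown. Most of the time its slope is $g$ evaluated at a fixed pattern $\Pi$. In short test windows its slope is $\pm\lambda$.

\head{Lemma 3.} Let $M\ge1$ and $0<\eta\le1/2$. There are $\delta>0$ and smooth periodic functions $\chi:\R\to[0,1]$, $p:\R\to[-1,1]$ and $\Pi:\R^2\to[0,1]$ with the following properties. The set $\{\chi>0\}$ occupies at most a fraction $\eta$ of a period. Let $\lambda\in[0,1]$, let $g:[0,1]\to[-M,M]$ be $M$-Lipschitz, and let $y\in C^1[\theta_0,\theta_1]$ satisfy $|y'|\le M$ and
\begin{equation}\label{cell}
\begin{array}{ll}
|y'-g(\Pi(\theta,y))|\le\delta&\text{where }\chi(\theta)=0,\\[2pt]
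|y'-\lambda p(\theta)|\le\delta&\text{where }\chi(\theta)=1.
\end{array}
\end{equation}
Then
\begin{equation}\label{slope}
|y(\theta_1)-y(\theta_0)-g(\lambda)(\theta_1-\theta_0)|\le\eta(\theta_1-\theta_0)+2.
\end{equation}

\head{Proof.} Choose an integer $N$ such that $\mu=1/N$ satisfies $(10M+4)\mu\le\eta$, and put $\delta=\mu$. A \emph{track} is a triple $q=(\lambda_q,\sigma_q,\varsigma_q)$ with
\[
\lambda_q\in\mu\Z\cap[0,1],\qquad \sigma_q\in\mu\Z\cap[-M-1,M+1],\qquad\varsigma_q=\pm1.
\]
Two tracks \emph{conflict} if $|\lambda_q-\lambda_{q'}|>8\mu$. Associate with $q$ the closed line $l_q(\theta)=c_q+\sigma_q\theta$ on the torus $(\R/N\Z)\times(\R/\Z)$. Choose the offsets $c_q$ so that parallel lines are distinct and no two pairs of lines meet at the same $\theta$. This excludes only countably many hyperplanes of offsets.

\emph{Crossings.} Let $\theta_*$ be one of the finitely many times at which conflicting lines meet. Name them $q,q'$ with $\sigma_q>\sigma_{q'}$, and put $p_*=\operatorname{sign}(\lambda_q-\lambda_{q'})$. For every track $t$ define
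\[
s_t^*=\lambda_tp_*-4\mu\varsigma_t.
\]
Then $s_q^*>s_{q'}^*$. Surround the times $\theta_*$ by short disjoint closed intervals, and choose $p$ equal to $p_*$ on each. Let $\zeta_*$ be a smooth cutoff supported in the interval and equal to one near $\theta_*$. The \emph{windows} are the intervals $|\theta-\theta_*|<\omega$. Define
\[
Y_t(\theta)=l_t(\theta)+\sum_{\theta_*}(s_t^*-\sigma_t)\,\zeta_*(\theta)\max\{-\omega,\min\{\omega,\theta-\theta_*\}\}.
\]
For small $\omega$ we have $Y_t-l_t=O(\omega)$. Moreover $Y_t'=s_t^*$ in the windows and $Y_t'=\sigma_t+O(\omega)$ elsewhere.

For the pair that meets at $\theta_*$, the difference $Y_q-Y_{q'}$ is an integer at $\theta_*$ and is strictly increasing on a neighborhood independent of $\omega$. Away from such neighborhoods, $l_q-l_{q'}$ stays a positive distance from $\Z$. Therefore conflicting curves meet only at the centers of windows. Fix $\omega$ so small that this holds, the windows occupy a fraction at most $\eta$, and both $O(\omega)$ terms are at most $\mu/2$.

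\emph{The pattern.} Outside the windows, the labels $\lambda_q$ of curves through one point differ by at most $8\mu$. Choose one of these labels near each point, or any value if there is none, and patch with a partition of unity. This gives a smooth $\Pi$ with $|\Pi-\lambda_q|\le8\mu$ along $Y_q$ outside the windows. By continuity, $|\Pi-\lambda_q|\le9\mu$ there within some vertical distance $d\in(0,1/4]$ of $Y_q$.

Let $\chi$ be positive exactly on the windows, and equal to one on them except on end pieces $\mathcal J$ of total length $\omega'$ per period. Fix $M'>2(M+\max_q\|Y_q'\|_\infty)$. Let $\Psi$ be the periodic function with $\Psi(0)=0$ and $\Psi'=M'(1_{\mathcal J}-\omega'/N)$, and put $Z_q=Y_q-\varsigma_q\Psi$. For small $\omega'$,
\[
|\Psi|\le d,\qquad |\Psi'|\le\mu/2\ \text{ off }\mathcal J,\qquad
\varsigma_qZ_q'<-M\ \text{ on }\mathcal J,\qquad |Z_q-l_q|\le1/2.
\]

\emph{Comparison.} Given $\lambda$ and $g$, choose $q$ with $\varsigma_q=1$, $|\lambda_q-\lambda|\le\mu$ and
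\[
(10M+3)\mu\le g(\lambda)-\sigma_q\le(10M+4)\mu.
\]
Suppose that $y-Z_q$ is an integer at some $\theta$, and read $Z_q'$ as a right derivative. Outside the windows,
$y'\ge g(\lambda)-10M\mu-\mu\ge\sigma_q+2\mu>Z_q'$.
Where $\chi=1$, we have $y'\ge\lambda_qp_*-2\mu=s_q^*+2\mu>Z_q'$. On $\mathcal J$, we have $y'\ge-M>Z_q'$. At an endpoint of a piece, the inequality for the piece on its right applies.

Thus $y-Z_q$ never crosses an integer downward, and
$y(\theta_1)-y(\theta_0)\ge\sigma_q(\theta_1-\theta_0)-2$.
This is the lower bound in (\ref{slope}). A track with $\varsigma_q=-1$ gives the upper bound in the same way. \qed

To apply the lemma, we need two state coordinates that can serve as $\theta$ and $y$.

\head{Definition 1.} Let $0<\varrho\le1$. A state $x$ is \emph{$\varrho$-regular} if there is $\pi\in\R^{2\times n}$ such that $\det[\pi v\ \ \pi b_i]\ne0$ for all $i$ and all $v\in f(x)+\varrho BU$.

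\head{Remark 1.} This is an open condition, and it holds in two useful cases.

(a) If $f(x)\notin\ran B$, then $x$ is $1$-regular. Take rows $\tau^T,\ell^T$ with $\tau^TB=0$, $\tau^Tf(x)\ne0$ and all $\ell^Tb_i\ne0$.

(b) If $f(x)\notin\bigcup_i\R b_i$, a generic $\pi$ works for $v=f(x)$. Hence any compact set of such states is $\varrho$-regular for some $\varrho>0$.

\head{Theorem 1.} Let $O$ be an open set of $\varrho$-regular states. Let $\kappa:\R^n\times\mathbb L\to U$ be smooth, take values in $\varrho U$ for $x\in O$, and be independent of $\Lambda$ outside a compact subset of $O$. For all $R,T,\epsilon>0$ there is a smooth $k:\R^n\to U$, equal to $\kappa$ outside $O$, with the following property. For every $\Lambda\in\mathbb L$ and $\|x_0\|\le R$, the solutions $x$ and $x^*$ of (\ref{nonlin}) from $x_0$, under $u=k(x)$ and $u^*=\kappa(x^*,\Lambda)$, satisfy
\begin{equation}\label{close}
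\max_{0\le t\le T}\|x(t)-x^*(t)\|\le\epsilon.
\end{equation}
If $\varrho=1$, one can also require $\int_0^T\|\Lambda(u-u^*)\|^2dt\le\epsilon$.

\head{Proof.} All trajectories below remain in a fixed bounded set.

\head{Step 1.} For smooth $U$-valued feedbacks $\kappa,\tilde\kappa$, let $D(\kappa,\tilde\kappa)$ be the supremum of $\|\int_0^t\Lambda(u-\tilde u)ds\|$ over $\Lambda$, $\|x_0\|\le R$ and $t\le T$. Here $u,\tilde u$ are the closed loop inputs from $x_0$. The triangle inequality holds for $D$. By Gronwall's inequality, the two states differ by at most a constant times $D$, and
\begin{equation}\label{gron}
D(\kappa,\tilde\kappa)\le C_\kappa\sup\Big\|\int_0^t\Lambda(\tilde\kappa-\kappa)(\tilde x(s),\Lambda)\,ds\Big\|,
\end{equation}
where $\tilde x$ is the trajectory of $\tilde\kappa$ and $C_\kappa$ does not depend on $\tilde\kappa$. We will make $D(\kappa,k)$ arbitrarily small.

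Apply a partition of unity to each component of $\kappa(x,\Lambda)-\kappa(x,0)$. This gives a finite sum
\begin{equation}\label{sum}
\kappa(x,\Lambda)=k_*(x)+\sum_l e_{i_l}\phi_l(x,\Lambda).
\end{equation}
Each $\phi_l$ is compactly supported in an open ball whose closure lies in $O$, and one matrix $\pi$ works on that closure. By convexity, (\ref{sum}) has the following \emph{mixing property}: if a different element of $\mathbb L$ is inserted in each term, the sum still lies in $U$, and in $\varrho U$ on $O$.

We show how to remove the dependence of one term on one entry $\lambda_j$, with an arbitrarily small change in $D$. The operation preserves (\ref{sum}) and the mixing property, and it creates no new dependence on $\Lambda$. Finitely many such operations give $k$.

\head{Step 2.} Write the chosen term as $e_i\phi$. Choose a basis $\tau^T,\ell^T$ of the row space of $\pi$ with $\tau^Tb_j=0$ and $\ell^Tb_j=1$. After scaling $\tau$, Definition~1 gives $c>0$ such that
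\begin{equation}\label{clock}
c\le\tau^Tv\le\varrho,\qquad
\Big|\ell^Tb_i-\frac{\ell^Tv}{\tau^Tv}\,\tau^Tb_i\Big|\ge c
\end{equation}
for all $x$ in the ball and $v\in f(x)+\varrho BU$. Let $\zeta$ be a smooth cutoff supported in the ball and equal to one near the support of $\phi$. Put $a=\ell^Tf/\tau^Tf$ on the ball.

Take $\chi,p,\Pi$ from Lemma~3, with $M$ specified below. Let $\bar\chi\le\eta$ be the mean of $\chi$, and let $\psi$ be periodic with $\psi'=(\chi-\bar\chi)/(1-\bar\chi)$. For $h>0$ define the following functions of the state:
\[
\theta=\tau^Tx/h,\qquad y=\ell^Tx/h-\psi(\theta)a(x),\qquad \hat\lambda=\Pi(\theta,y).
\]
Let $\kappa^s$ denote (\ref{sum}) with $\lambda_j$ replaced by $s$ in the chosen term only. The new feedback is
\begin{equation}\label{new}
\tilde\kappa=(1-\zeta\chi(\theta))\,\kappa^{\hat\lambda}+\zeta\chi(\theta)\,(\tau^Tf)\,p(\theta)\,e_j.
\end{equation}
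It is smooth and equals $\kappa$ outside the ball. The test input $(\tau^Tf)pe_j$ lies in $\varrho U$ and is independent of $\Lambda$. Thus (\ref{new}) has the structure required in Step~1.

\head{Step 3.} Follow a trajectory of $\tilde\kappa$, and divide $[0,t]$ into at most $T/\sqrt h+1$ blocks of length at most $\sqrt h$. In the estimates below, $O(\cdot)$ is uniform in $\eta,h,\Lambda,x_0$, while $C_\eta$ may depend on $\eta$. Put $\mathcal E=\eta\sqrt h+C_\eta h$.

For small $h$, a block that meets $\supp\zeta$ stays in the ball. There $c/h\le\dot\theta\le1/h$, so the time with $\zeta\chi>0$ is $O(\mathcal E)$. On every block, therefore,
\begin{equation}\label{block}
\int\Lambda(\tilde\kappa-\kappa)\,dt=e_iJ+O(\mathcal E),\qquad
J=\int\lambda_i\,e_i^T(\kappa^{\hat\lambda}-\kappa)\,dt.
\end{equation}
We claim that $J=O(\mathcal E)$. We may assume that the block meets the support of $\phi$, so that $\zeta=1$ throughout it. With $\theta$ as the independent variable,
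\[
\frac{dy}{d\theta}=\frac{\ell^T\dot x}{\tau^T\dot x}-\psi'(\theta)a(x)+O(C_\eta h).
\]
Where $\chi=1$, we have $\dot x=f+\lambda_j(\tau^Tf)p\,b_j$ and $\psi'=1$. The slope is then $\lambda_jp+O(C_\eta h)$. Where $\chi=0$, it is $g(\hat\lambda)+O(\sqrt h+C_\eta h)$, with
\[
g(s)=\frac{\ell^Tv(s)}{\tau^Tv(s)}+\frac{\bar\chi\,a(\bar x)}{1-\bar\chi},\qquad
v(s)=f(\bar x)+B\Lambda\kappa^s(\bar x,\Lambda),
\]
where $\bar x$ is the state at the start of the block. Since $|\psi'|\le1$, a single $M$ independent of $\eta$ bounds $g$, its Lipschitz constant and, for small $h$, the slope $dy/d\theta$. Hence Lemma~3 applies for small $h$.

Put $v^*=v(\lambda_j)$ and $\sigma=\ell^Tv^*/\tau^Tv^*$, so that $g(\lambda_j)=\sigma+O(\eta)$. Let $\Delta x$ and $\Delta t$ be the increments over the block. Multiplying (\ref{slope}) by $h$ gives
\[
(\ell-\sigma\tau)^T\Delta x=O(\mathcal E).
\]
On the other hand, (\ref{block}) gives $\Delta x=v^*\Delta t+b_iJ+O(\mathcal E)$. Since $(\ell-\sigma\tau)^Tv^*=0$, the second inequality in (\ref{clock}) proves the claim.

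Summing over the blocks bounds the supremum in (\ref{gron}) by $O(\eta+C_\eta\sqrt h)$. Choose $\eta$ and then $h$ small. This completes the operation and proves (\ref{close}).

\head{Step 4.} Let $\varrho=1$. Take a smooth partition of unity $\beta_1,\dots,\beta_N$ on $[-1,1]$ whose members have integral $2/N$ and are supported on intervals that overlap at most two at a time. Put $S_l(s)=-1+N\int_{-1}^s\beta_l$. The mean of the $S_l(s)$ is $s$, and at most two of them differ from $\pm1$.

Split actuator $i$ into $N$ actuators with columns $b_i/N$ and feedbacks $S_l(\kappa_i)$, reading $\Lambda$ from the first copies. Regularity is unchanged. Apply Steps 1--3 to this plant, give all copies the same $\lambda_i$, and let $k_i$ be the mean of the resulting feedbacks. The inputs of the copies satisfy
\[
(u_{il}-u_{il}^*)^2\le2u_{il}^*(u_{il}^*-u_{il})+1-(u_{il}^*)^2.
\]
Multiply by $\lambda_i$ and integrate. The derivative of $u_{il}^*$ is bounded in terms of $N$ and $\kappa$, so integration by parts bounds the first term by a multiple of $D$. Averaging over $l$ and using $\lambda_i^2\le\lambda_i$ gives
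\[
\int_0^T\|\Lambda(u-u^*)\|^2dt\le C_ND+2mT/N.
\]
Choose $N$ large and then $D$ small. \qed

\head{Remark 2.} Theorem~1 applies to any smooth $\kappa$ along any compact family of its trajectories that avoids $\{x:f(x)\in\ran B\}$. One interpolates to $\kappa(x,I)$ outside a neighborhood of those trajectories and uses Remark~1(a). For instance, $\kappa$ may be a static outer loop followed by a smooth allocator that is given the true fault. The delivered virtual control is then reproduced in mean square.

\section{Determination of the Fixed Part of the Feedback}

We return to (\ref{plant}). At states that are not regular, the input must be chosen without reference to the fault. This section makes that choice while losing little of $\mathcal D$.

\head{Definition 2.} A \emph{frame} is a pair of smooth compactly supported maps $k_0:\R^n\to U$ and $\alpha:\R^n\to[0,1]$ such that:

(i) $\|k_0(x)\|_\infty+\alpha(x)\le1$ everywhere;

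(ii) $k_0=Kx$ on $\mathcal T$, and $\supp\alpha$ is disjoint from $\overline{\mathcal T}$;

(iii) for some $\varrho$, all states in a neighborhood of $\supp\alpha$ are $\varrho$-regular and satisfy $\|k_0(x)\|_\infty+\alpha(x)\le\varrho$.
\medskip

For a given frame, let $\mathcal R$ be the open set of pairs $(x,\Lambda)\in\R^n\times L$ that some measurable input $w$ steers into $\mathcal T$ in the system
\begin{equation}\label{framed}
\dot x=Ax+B\Lambda\big(k_0(x)+\alpha(x)w\big),\qquad w\in U.
\end{equation}

\head{Lemma 4.} Suppose that $r<n$, or that $r=n\ge3$ and $\rank A\ge2$. For every compact $\mathcal K\subset\mathcal D$ and $\epsilon>0$ there is a frame with $|\mathcal K\setminus\mathcal R|<\epsilon$.

\head{Proof.} \emph{Case $r<n$.} Let $E=\{x:Ax\in\ran B\}$. Stabilizability gives $\rank[A\ B]=n$, so $\dim E=r$. All states outside $E$ are $1$-regular. We arrange that $E$ is crossed at only finitely many points, each with its own constant input.

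Each pair in $\mathcal D$ has a neighborhood that is steered into $\mathcal T$ by one piecewise constant input with values in the interior of $U$. Countably many such neighborhoods cover $\mathcal D$. For fixed input and fault, the trajectory is a submersion in its initial state. For almost every initial state it is therefore transversal to $E$ and $\partial\mathcal T'$, misses their intersection, and lies on neither at the initial or switching times. Stop it just after it first enters $\mathcal T'$.

Thus, for each $\Lambda_0\in L$ and almost every $x_0\in\mathcal C(\Lambda_0)\setminus\overline{\mathcal T'}$, there is a trajectory $\gamma$ from $x_0$ that avoids $\overline{\mathcal T}$ and ends in $\mathcal T'\setminus E$. It meets $E$ at finitely many times $t_l$, transversally and outside $\overline{\mathcal T'}$. Its input is a constant $u_l$ on an interval around $t_l$.

Crossings can occur only if $r=n-1$ and $(A,B)$ is controllable. Indeed, transversality excludes them when $r\le n-2$. If $r=n-1$ and $(A,B)$ is not controllable, then $\ran B$ is $A$-invariant. It then equals $E$ and cannot be reached from outside.

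If there are crossings, every $(A,B\Lambda)$ is thus controllable. Choose any points $g_l\in E$ sufficiently near $\gamma(t_l)$, and call them \emph{gates}. For $(x,\Lambda)$ in a small compact neighborhood $\mathcal N$ of $(x_0,\Lambda_0)$, correct the input away from the intervals around the $t_l$ so that the trajectory from $x$ passes through $g_l$ at time $t_l$. The Gramian formula makes these corrections small and continuous in $(x,\Lambda)$. The corrected trajectories are admissible, avoid $\overline{\mathcal T}$, end in $\mathcal T'$, and meet $E$ only at the times $t_l$. One neighborhood $\mathcal N$ works for all sufficiently near gates. If there are no crossings, the uncorrected input has these properties on a neighborhood $\mathcal N$.

By Lemma~1, finitely many such neighborhoods, together with $\mathcal T'\times L$, cover $\mathcal K$ up to a set $\mathcal S$ with $|\mathcal S|<\epsilon$. Choose all their gates distinct. Let $k_1$ be smooth, compactly supported and $U$-valued, equal to $Kx$ on $\mathcal T'$ and to the corresponding $u_l$ near each gate.

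Choose $\Delta>0$ so that each of our trajectories has input $k_1(x)$ whenever $|t-t_l|<\Delta$. The remaining parts of these trajectories fill a compact set $X$ disjoint from $E\cup\overline{\mathcal T}$. Take $\alpha=1$ on $X$, with compact support disjoint from $E\cup\overline{\mathcal T}$, and put $k_0=(1-\alpha)k_1$. This is a frame with $\varrho=1$. Each trajectory solves (\ref{framed}) with $w=u$, and $w=Kx$ continues it from $\mathcal T'$ into $\mathcal T$.

\medskip
\emph{Case $r=n\ge3$, $\rank A\ge2$.} We now build disjoint thin tubes leading to $\mathcal T$. Only small inputs are needed to reach the appropriate tube.

The set $\Sigma=\bigcup_i\{x:Ax\in\R b_i\}$ is a finite union of proper subspaces. Since $\mathcal T\times L\subset\mathcal R$ for every frame, Lemma~1 lets us assume that the states in $\mathcal K$ avoid $\Sigma\cup\overline{\mathcal T}$. Enclose them in a bounded open set $O$ whose closure also avoids this set. By Remark~1(b), $O$ is $\varrho$-regular for some $\varrho$.

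Fix $(x_0,\Lambda_0)\in\mathcal K$. Steer it into $\mathcal T$ by a smooth input $u_0$ that lies in the interior of $U$ and vanishes initially. Since $B\Lambda_0$ is onto, each $C^1$-small change of the trajectory comes from a small change of the input. We may therefore assume that the trajectory $\gamma:[0,T]\to\R^n$ is embedded, crosses $\partial\mathcal T$ exactly once and transversally, and ends in $\mathcal T$. Choose $t_1>0$ such that $u_0=0$ and $\gamma\in O$ on $[0,3t_1]$. For small $\xi$, the trajectory $\gamma^\xi(t)=\gamma(t)+e^{At}\xi$ has the same input and the same properties.

Choose $\mu>0$ with $\|u_0\|_\infty+\mu<1$. Take it so small that, for small $\xi$, every vector within $(\sigma_0+\sum_i\|b_i\|)\mu$ of $\dot\gamma^\xi(s)$ has positive inner product with $\dot\gamma^\xi(s)$ and strictly decreases $W$ near the crossing. Then choose an open neighborhood $\mathcal N$ of $(x_0,\Lambda_0)$ such that, for $(x,\Lambda)\in\mathcal N$ and all small $\xi$:

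(a) $\|B(\Lambda-\Lambda_0)u_0(s)\|\le\sigma_0\mu/2$ for all $s$;

(b) the path $\gamma^\xi(t)+(1-t/t_1)(x-\gamma^\xi(0))$, $0\le t\le t_1$, lies in $O$ and is a trajectory for $\Lambda$ with input in the interior of $\varrho U$.

Cover $\mathcal K$ by finitely many such neighborhoods. Choose their shifts $\xi$ one after another so that the arcs are disjoint. This is possible because the shifts for which one arc meets another form a smooth image of a two-dimensional set. From now on $\gamma$ denotes the shifted arc. Let $\Gamma$ be the union of the pieces $\gamma([2t_1,T])$. By Lemma~1 we may also assume that the states in $\mathcal K$ avoid $\Gamma$.

Adding $t(t_1-t)\xi'$, with a small generic $\xi'$, makes the path in (b) avoid $\Gamma$. Nearby pairs are served by nearby paths with the same endpoint $\gamma(t_1)$. Hence all of $\mathcal K$ is served by paths in a compact set $X\subset O\setminus\Gamma$. Take $0\le\alpha\le\varrho$, equal to $\varrho$ on $X$ and compactly supported in $O\setminus\Gamma$.

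Near each arc, extended slightly at its end, write $x=\gamma(s)+z$ with $z\perp\dot\gamma(s)$. Within distance $2\delta$ of $\Gamma$, use the boundary layer law
\[
k_1(x)=u_0(s)-\mu\tanh(B^Tz/\delta^2),
\]
where $\tanh$ acts componentwise. Multiply it by a cutoff that vanishes beyond distance $3\delta$. For small $\delta$, these neighborhoods of the arcs avoid each other, the other arcs and $\supp\alpha$. Since $v\tanh(v/\delta^2)\ge|v|-\delta^2$, condition (a) and (\ref{support}) give, on $\|z\|=\delta$,
\[
\frac12\frac d{dt}\|z\|^2=z^T\dot x\le\|A\|\delta^2+\frac{\sigma_0\mu\delta}2-\mu(\sigma_0\delta-m\delta^2)<0.
\]
Also $k_1=0$ on $\gamma([t_1,3t_1])$. A state at $\gamma(t_1)$ therefore drifts into the tube $\|z\|\le\delta$ along its axis and cannot leave through its wall. By the choice of $\mu$, the coordinate $s$ increases at a rate bounded below, and the state reaches $\partial\mathcal T$.

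Finally, let $k_0=Kx$ on $\overline{\mathcal T}$ and $k_0=k_1$ outside a thin layer around $\overline{\mathcal T}$, with a smooth convex combination in the layer. Near the crossing of an arc, and within distance $2\delta$ of the arc, both laws decrease $W$ at a rate bounded below. If the layer is thin enough compared with $\delta$, the state crosses it before leaving that neighborhood. Then $(k_0,\alpha)$ is a frame. Every retained pair reaches $\mathcal T$ by following its path to $\gamma(t_1)$ and then using $w=0$. \qed

\section{Controller Design}

\subsection{A fault-dependent feedback}

Fix a frame. For a smooth $w:\R^n\times\mathbb L\to U$, let $\mathcal B(w)\subset\R^n\times L$ be the open set of pairs whose trajectory under (\ref{framed}) with $w=w(x,\Lambda)$ enters $\mathcal T$. A compact subset of $\mathcal B(w)$ is carried into a compact subset of $\mathcal T$ at a common finite time. It therefore stays in $\mathcal B(w)$ under uniformly small changes of $w$.

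\head{Lemma 5.} For every compact $\mathcal K\subset\mathcal R$ and $\epsilon>0$ there is a smooth $w$ with $|\mathcal K\setminus\mathcal B(w)|<\epsilon$.

\head{Proof.} Call an open set \emph{coverable} if the conclusion holds for all its compact subsets and all $\epsilon$. The set $\mathcal T\times L$ is coverable. Let $\Phi_t$ be the flow of (\ref{framed}) on $\R^n\times L$ for a constant $\bar w\in U$. We claim that if $\mathcal O$ is coverable, so is $\mathcal O'=\bigcup_{t\ge0}\Phi_{-t}\mathcal O$.

The claim implies the lemma. Apply it along a sequence in which every rational point of $U$ occurs infinitely often. The resulting increasing open sets exhaust $\mathcal R$, since piecewise constant rational inputs suffice to reach $\mathcal T$. One of these sets contains $\mathcal K$.

To prove the claim, write a compact $\mathcal K\subset\mathcal O'$ as a finite union of compact sets $\mathcal K_l$ with $\Phi_{t_l}\mathcal K_l\subset\mathcal O$. Apply coverability to the union of these images. The maps $\Phi_{-t_l}$ have bounded Jacobians in $x$, so we can choose $w$ with $|\mathcal K\setminus\bigcup_l\Phi_{-t_l}\mathcal B(w)|<\epsilon$. Along the trajectories of this $w$, define
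\[
V(x,\Lambda)=\int_0^\infty\|x(t)\|^2dt.
\]
This function is infinite outside $\mathcal B(w)$. Locally in $\mathcal B(w)$ it is a finite-time integral plus a quadratic terminal cost. Thus it is smooth in $x$ there, $V$ and $\nabla_xV$ are jointly continuous, and $\dot V=-\|x\|^2$. Its sublevel sets are closed by Fatou's lemma and bounded because $\|\dot x\|\le C\|x\|$.

By Lemma~1 and compactness, there is $c>0$ such that the set $\mathcal H$ of pairs whose $\Phi$-trajectory meets $\{V<c\}$ satisfies $|\mathcal K\setminus\mathcal H|<\epsilon$. Every slice of $\mathcal S=\{V=c\}$ is a smooth hypersurface, since $\dot V<0$ on it. Let $\mathcal H'$ consist of $\{V<c\}$ and the pairs in $\{V>c\}$ whose $\Phi$-trajectory meets $\mathcal S$ and does so transversally the first time. This set is open.

Fix $\Lambda$. A point of $(\mathcal H\setminus\mathcal H')_\Lambda$ either lies in $\mathcal S_\Lambda$ or is a critical value of the map $(t,x)\mapsto\Phi_{-t}(x)$ from $\R\times\mathcal S_\Lambda$ to $\R^n$. By Sard's theorem, $|\mathcal H\setminus\mathcal H'|=0$. Lemma~1 gives a compact $\mathcal K'\subset\mathcal H'$ with $|\mathcal K\setminus\mathcal K'|<\epsilon$.

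Let $w'=w$ on $\{V\le c\}$ and $w'=\bar w$ on $\{V\ge c+\delta\}$. In between, use a convex combination whose weight is a smooth function of $V$. The set $\{V\le c\}$ is still invariant and attracted to the origin. The first contact points of the other pairs in $\mathcal K'$ form a compact subset of $\mathcal S$. Near this subset, both $w$ and $\bar w$ decrease $V$ at a rate bounded below. As $\delta\to0$, the trajectories enter the layer uniformly close to this subset, and they cross it in time $O(\delta)$. For small $\delta$, all of $\mathcal K'$ is therefore attracted. A sufficiently close smooth $U$-valued approximation of $w'$ on $\supp\alpha\times L$ proves the claim. \qed

\subsection{The static control law}

\head{Theorem 2.} Let Assumptions 1 and 2 hold, and let $(n,r)\ne(2,2)$, which is the case whenever $n\ge3$. For all $R,\epsilon>0$ there is a smooth $k:\R^n\to U$, linear near the origin, with the following property. For every $\Lambda\in L$, the origin of
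\[
\dot x=Ax+B\Lambda k(x)
\]
is locally exponentially stable, and its domain of attraction $\mathcal A(\Lambda)\subset\mathcal C(\Lambda)$ satisfies
\begin{equation}\label{main}
\vol\{x\in\mathcal C(\Lambda)\setminus\mathcal A(\Lambda):\|x\|\le R\}<\epsilon.
\end{equation}

\head{Proof.} Take $\mathcal K\subset\mathcal D$ from Lemma~2, with error $\epsilon/3$.

Suppose first that Lemma~4 applies. Lemmas 4, 5 and 1 give a frame, a smooth $w$ and a compact $\mathcal K'\subset\mathcal B(w)$ with $|\mathcal K\setminus\mathcal K'|<2\epsilon/3$. The feedback $\kappa=k_0+\alpha w$ carries $\mathcal K'$ into a compact subset of $\mathcal T$ at some time $T$. It satisfies the hypotheses of Theorem~1 on a neighborhood $O$ of $\supp\alpha$ disjoint from $\overline{\mathcal T}$. A sufficiently accurate emulation $k$ also carries $\mathcal K'$ into $\mathcal T$, and it equals $Kx$ there. Now (\ref{local}) proves the result.

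The only remaining case is $r=n$ and $\rank A\le1$. Write $A=bc^T$ with $c\ne0$, and put $\xi=c^Tx$ and $\beta=c^Tb$. Since $\dot\xi=\beta\xi+c^TB\Lambda u$, every pair in $\mathcal D$ satisfies $\beta|\xi|<h_\Lambda(c)$. Choose $\mu\in(0,1/4)$ with $\beta|\xi|\le(1-3\mu)h_\Lambda(c)$ on $\mathcal K$. Define
\[
V=\xi^2+\eta\|x\|^2,\qquad q=\tfrac12\nabla V=\xi c+\eta x.
\]
Let $(x_0,\Lambda)\in\mathcal K$. On $\{V\le V(x_0)\}$ we have $q=\xi c+O(\sqrt\eta)$ and $|\xi|\le|c^Tx_0|+O(\sqrt\eta)$, uniformly over $\mathcal K$. For small $\eta$ it follows that, on this set,
\begin{equation}\label{rankone}
q^TAx=\xi\,q^Tb\le(1-\mu)h_\Lambda(q).
\end{equation}
Indeed, (\ref{support}) gives this when $|\xi|\|b\|\le\sigma_0/2$. Otherwise $|\xi|$ is bounded below, and the two sides are $\beta\xi^2$ and $(1-\mu)|\xi|h_\Lambda(c)$ up to $O(\sqrt\eta)$.

Fix such an $\eta$. Let $\operatorname{sat}$ be smooth, odd and nondecreasing, equal to the identity near zero, with limit one. Put $k=-\operatorname{sat}(gB^Tq)$ componentwise. By (\ref{support}),
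\[
-q^TB\Lambda k\ge\frac{\sigma_0\|q\|}m\operatorname{sat}\Big(\frac{g\sigma_0\|q\|}m\Big),
\qquad\text{while}\qquad q^TAx\le\frac{\|A\|\|q\|^2}\eta.
\]
For all large $g$, this gives $\dot V\le-\|q\|^2$ on a neighborhood of zero independent of $g$. Outside it, $q^TB\Lambda k\to-h_\Lambda(q)$ uniformly on bounded sets as $g\to\infty$, so (\ref{rankone}) gives $\dot V<0$ on $\{V\le V(x_0)\}$. Hence all of $\mathcal K$ is attracted. \qed

\head{Remark 3.} If all eigenvalues of $A$ have positive real part, the regions are uniformly bounded and $R$ can be dropped. In general, the compact set recovered in the proof reaches the linear zone in a common finite time. Sufficiently small disturbances and measurement errors therefore lead to a proportionally small ultimate error from that set. No useful lower bound on their admissible size is claimed, because the scales in Theorem~1 are very fine.

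\head{Remark 4.} The ADMIRE model of \cite{TYK}, with the surfaces treated as moment generators and with symmetric limits, has $n=5$, $r=3$ and $m=4$. Theorem~2 applies with any positive lower bound on effectiveness. The set $L$ may also include the total loss of the canard or of one elevon, since the other three columns remain independent.

\section{A Limiting Example}

A controller that knows $\Lambda$ can recover every compact subset of $\mathcal C(\Lambda)$. One might hope that the exceptional set in (\ref{main}) can likewise be pushed to the boundary. This is false, even for a controllable plant.

\head{Theorem 3.} Let $B=I_4$ and $A=\operatorname{diag}(A_0,A_0)$, where $A_0=\left[\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right]$. Let $L$ consist of the diagonal matrices with entries in $[1/20,1]$. There is $\nu<1$ such that no locally Lipschitz $k:\R^4\to U$ attracts all of $\nu\,\mathcal C(\Lambda)$ to the origin for every $\Lambda\in L$.

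\head{Proof.} A trajectory that converges to zero satisfies $x(0)=-\int_0^\infty e^{-At}\Lambda u\,dt$. The closure of $\mathcal C(\Lambda)$ is the set of all such integrals with $u\in U$. Its support function is $\sum_i\lambda_i\int_0^\infty|q^Te^{-At}e_i|\,dt$. An equilibrium $x=-A^{-1}\Lambda u$ satisfies
\[
q^Tx\le\sum_i\lambda_i\Big|\int_0^\infty q^Te^{-At}e_i\,dt\Big|.
\]
For $q\ne0$ this is strictly smaller than the support function, because each nonzero integrand changes sign. By compactness there is $\nu_0<1$ such that all equilibria lie in $\nu_0\mathcal C(\Lambda)$, for every $\Lambda\in L$.

Let $q_0$ consist of two copies of $(\cos\frac14,\sin\frac14)^T$. Put $q(t)=e^{-A^Tt}q_0$ and $\varsigma(t)=\operatorname{sign}q(t)$, and define
\[
x_*=\frac14\int_0^\infty e^{-At}\varsigma(t)\,dt\in\overline{\mathcal C(I/4)}.
\]
In each block, $\varsigma$ starts at $(1,1)^T$ and has jumps of norm two at the times $j\pi/2-1/4$, $j\ge1$. Integration by parts shows that each component of $4Ax_*$ differs from one by at most $2e^{1/4}/(e^{\pi/2}-1)<0.7$. Thus all components of $Ax$ lie in $(0.075,0.425)$ for $x$ in a neighborhood $\mathcal N$ of $x_*$. Fix $t_0\in(0,1)$ such that all admissible trajectories starting close enough to $x_*$ stay in $\mathcal N$ until time $t_0$.

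Suppose that $k$ has the stated property for some $\nu>\nu_0$. For $\Lambda=I/4$, the state $\nu^2x_*$ is attracted, so its input satisfies
\[
\frac14\int_0^\infty\sum_i|q_i(t)|\big(1+\varsigma_i(t)u_i(t)\big)dt=(1-\nu^2)q_0^Tx_*.
\]
The integrand is nonnegative, and every $q_i$ has a positive lower bound on $[0,t_0]$. If $\nu$ is close enough to one, independently of $k$, the trajectory must contain a point $\bar x\in\mathcal N$ with $k_i(\bar x)\le-1/2$ for all $i$.

Put $\lambda_i'=(A\bar x)_i/|k_i(\bar x)|\in(0.075,0.85)$. Then $\Lambda'\in L$, and $\bar x$ is a nonzero closed loop equilibrium under $\Lambda'$. It lies in $\nu_0\mathcal C(\Lambda')\subset\nu\,\mathcal C(\Lambda')$ and is not attracted, which is a contradiction. \qed

Splitting each actuator into two equal halves with a common effectiveness gives an over-actuated example.

\section{Summary}

For a stabilizable linear plant of order at least three, and a compact set of constant rank-preserving actuator faults, one smooth static feedback recovers all but an arbitrarily small volume of each null controllable region within a prescribed ball. Estimation, adaptation and time variation are not needed for this. The exceptional set can be forced away from the boundary, because an input that one fault requires may create an equilibrium for another. We have not settled the case $n=r=2$, the case of faults that reduce the rank, or the smallest feedback gain compatible with a given $\epsilon$.

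\end{document}
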